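\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\deq}{\stackrel{\mathcal{D}}{=}}

\begin{document}

\title{The limit laws of minimizers of convex $U$-processes with mixed rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, minimizers of convex $U$-processes have only Smirnov's four types of limit laws. We determine all limit laws in $\R^d$ when blocks of coordinates converge at different regularly varying rates $n^{-\alpha_j+o(1)}$, $\alpha_1\le\dots\le\alpha_r$. No second derivative or expansion of the risk is assumed. The blocks with $\alpha_j<\alpha_1+1$ converge to the image of a Gaussian vector under a random homogeneous triangular map whose components are gradients of convex functions, and every such law occurs. The remaining blocks obey no restriction at all. We also characterize the domains of attraction under arbitrary matrix normalizations with condition number $o(n)$, and show that this power of $n$ is optimal.
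\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent with law $P$ on a measurable space $(S,\mathcal S)$, and put $\X=(X_1,\ldots,X_l)$. Let $h:S^l\times\R^d\to\R$ be measurable and symmetric in its first argument and convex in its second. The minimizers of the $U$-process
\[
U_n(t)=\binom nl^{-1}\sum_{I\subseteq\{1,\ldots,n\},\,|I|=l}h(X_I,t),\qquad t\in\R^d,
\]
estimate the minimizer of $U(t)=\E h(\X,t)$. We place the latter at the origin, normalize $h(\x,0)=0$, and make three assumptions.
\begin{itemize}
\item[(A1)] $\E h(\X,t)^2<\infty$ for all $t$ near $0$.

By convexity there is then a $\rho>0$ such that the Lipschitz constant $\Lambda(\x)$ of $h(\x,\cdot)$ on the ball $B_{2\rho}=\{|t|\le2\rho\}$ is square integrable.
\item[(A2)] $U$ is differentiable at $0$, and $U(t)>0$ for $0<|t|\le 2\rho$.

It follows that $h(\X,\cdot)$ is a.s.\ differentiable at $0$, with a centered gradient $K(\X)$. Let $K_1(x)=\E K(x,X_2,\ldots,X_l)$.
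\item[(A3)] $\Sigma:=l^2\,\mathrm{Cov}\,K_1(X_1)$ is positive definite.
\end{itemize}
Throughout, $Z\sim N(0,\Sigma)$, and ``whp'' means with probability tending to one. We let $m_n$ be any measurable function of $X_1,\ldots,X_n$ that minimizes $U_n$ whp. By convexity, $m_n\to0$ in probability.

For $d=1$, Ferger \cite{Ferger} found all limit laws of $m_n/a_n$. They are the four types that Smirnov \cite{Smirnov} had obtained for sample quantiles. For $d\ge2$ one normalizing sequence is not enough, because $U$ may be much flatter in some directions than in others. We therefore split $\R^d=\R^{d_1}\times\dots\times\R^{d_r}$, write $z=(z_1,\ldots,z_r)$, and denote the gradient in $z_j$ by $\nabla_j$. By \emph{rates with exponents} $0\le\alpha_1\le\dots\le\alpha_r$ we mean positive null sequences $(a_{n,j})_n$, regularly varying with index $-\alpha_j$, such that $a_{n,j+1}/a_{n,j}\to0$. The problem is to find all $Y$ that can appear in
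\begin{equation}\label{conv}
\Big(\frac{m_{n,1}}{a_{n,1}},\ldots,\frac{m_{n,r}}{a_{n,r}}\Big)\dto Y=(Y_1,\ldots,Y_r).
\end{equation}

Put $q_j=2\alpha_j$, and let $\omega$ be uniform on $[0,1]$ and independent of $Z$. We say that $(Y_1,\ldots,Y_k)$ is of \emph{triangular type} if
\begin{equation}\label{type}
(Y_1,\ldots,Y_k)\deq\big(\nabla\phi_1(Z_1),\ \nabla_2\phi_2(Z_1,Z_2,\omega),\ \ldots,\ \nabla_k\phi_k(Z_1,\ldots,Z_k,\omega)\big)
\end{equation}
for real Borel functions $\phi_j$ that are convex in $z_j$ and positively homogeneous of degree $1+q_j$ in $(z_1,\ldots,z_j)$, with $\phi_1\ge0$.

\begin{theorem}\label{main}
Let $p=\max\{j:\alpha_j<\alpha_1+1\}$.
\begin{itemize}
\item[(1)] If (A1)--(A3) and \eqref{conv} hold, then $(Y_1,\ldots,Y_p)$ is of triangular type.
\item[(2)] Conversely, fix $l\ge1$, $\Sigma$, the blocks and the exponents. There are rates with these exponents such that every random vector $Y$ with $(Y_1,\ldots,Y_p)$ of triangular type is the limit in \eqref{conv} for some pair $(P,h)$ satisfying (A1)--(A3). If $\alpha_1>0$ and no $\alpha_j$ equals $\alpha_1+1$, this is true for all rates with these exponents.
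\end{itemize}
\end{theorem}

For $d=1$, formula \eqref{type} reads $Y=c_+|Z|^{q_1}1_{\{Z>0\}}-c_-|Z|^{q_1}1_{\{Z<0\}}$ with $c_\pm\ge0$. This gives Smirnov's classes 1--3 if $q_1>0$, and class 4 if $q_1=0$. Two features of Theorem \ref{main} have no counterpart on the line. One is the extra randomness $\omega$, which cannot be omitted (Example \ref{mix}). The other is the transition at $\alpha_1+1$: beyond it, the conditional law of the fast blocks given the slow ones is completely arbitrary.

Our second result describes the domains of attraction in terms of $U$ and $\Sigma$ alone. It needs neither regular variation nor fixed directions. Let
\[
U^*(z)=\max_{|t|\le\rho}\{z\cdot t-U(t)\},\qquad \bar m_n=\nabla U^*(Z/\sqrt n).
\]

\begin{theorem}\label{doa}
Assume (A1)--(A3). Let $b_n\in\R^d$, and let $A_n$ be invertible matrices with $\|A_n^{-1}\|\to0$ and
\begin{equation}\label{cond}
\|A_n\|\,\|A_n^{-1}\|=o(n).
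\end{equation}
Then for every random vector $Y$ the following are equivalent:
\[
(1)\quad A_n(m_n-b_n)\dto Y,\qquad\qquad(2)\quad A_n(\bar m_n-b_n)\dto Y.
\]
\end{theorem}

For $d=1$ we have $\PP(\bar m_n\le t)=\PP(Z\le\sqrt n\,D^+U(t))$ for $|t|<\rho$, so (2) is the criterion of \cite{Ferger}. The equivalence fails if $o(n)$ in \eqref{cond} is weakened to $n^{1+o(1)}$ (Example \ref{normal}). We do not decide which laws occur for arbitrarily prescribed slowly varying factors in the two boundary cases $\alpha_1=0$ and $\alpha_j=\alpha_1+1$.

Asymptotic normality of $m_n$ when $U$ has a nonsingular Hessian is due to Haberman \cite{Haberman}, Niemiro \cite{Niemiro} and Hjort and Pollard \cite{HP} for $l=1$, and to Bose \cite{Bose} for $l\ge2$. Brunel \cite{Brunel} adds convex constraints. Knight \cite{Knight} obtains non-normal limits in $L_1$-regression. Mixed rates appear in Rotnitzky et al.\ \cite{RCBR}, and the closest general work is that of Radchenko \cite{Radchenko}. He does not need convexity, but he assumes an expansion of the criterion with separately converging terms. His limits come from successive minimization. These results give sufficient conditions for particular limits, whereas Theorem \ref{main} lists all limits.

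Several of our tools have predecessors. Carlier, Galichon and Santambrogio \cite{CGS} proved, as conjectured by Brenier, that optimal maps between two fixed measures become triangular when the coordinates are weighted very unequally. In our problem the target measure moves with $n$, and $\omega$ records the resulting oscillations in the manner of a Young measure. Skovgaard \cite{Skovgaard} represents the density of an estimator by an expected Jacobian, and Portnoy \cite{Portnoy} combines an exact density formula with local limit theory for regression quantiles. Lemma \ref{stab} uses the connection between stability and generalization error known from learning theory \cite{SSSS}.

Section 2 proves Theorem \ref{doa}. Sections 3 and 4 prove the two parts of Theorem \ref{main}. Section 5 gives examples, and four auxiliary lemmas are collected in Section 6. We use the basic theorems on regular variation \cite{BGT}, convex functions \cite{Rock} and the Hoeffding decomposition \cite{Serfling} without comment.

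\section{Domains of attraction: proof of Theorem \ref{doa}}

Let $\lambda_\delta(\x)$ be the Lipschitz constant of $t\mapsto h(\x,t)-K(\x)\cdot t$ on $B_\delta$. Dominated convergence gives
\begin{equation}\label{lam}
\E\lambda_\delta(\X)^2\to0\qquad(\delta\to0).
\end{equation}
Let $m_n(z)$ be the minimizer of $nU_n(t)-z\cdot t$ on $B_\rho$, which is unique for almost every $z$. We first study $m_n(z)$ for a small random $z$, and then remove this perturbation. The density of $N(0,\Sigma)$ is denoted by $\varphi_\Sigma$.

\begin{proposition}\label{tv}
Let $\xi$ have a density and be independent of the data. If $M_n\to\infty$ and $v_n\in\R^d$ satisfy $M_n+|v_n|=o(\sqrt n)$, then the total variation distance between the laws of $m_n(v_n+M_n\xi)$ and $\bar m_n$ tends to zero.
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} A change of the law of $\xi$ by $\epsilon$ in total variation changes the law of the minimizer by at most $\epsilon$. So we may convolve the density $g$ of $\xi$ with a narrow Fej\'er kernel and with a narrow density proportional to $e^{-C|y|}$. Then $g$ has a compactly supported Fourier transform, and
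\begin{equation}\label{loglip}
g(y+v)\ge(1-C|v|)g(y)\qquad\text{for all }y,v.
\end{equation}
Let $g_n$ be the density of $v_n+M_n\xi$.

For $1\le j\le l$ put $\Lambda_j(x_1,\ldots,x_j)^2=\E\Lambda(x_1,\ldots,x_j,X_{j+1},\ldots,X_l)^2$. Choose $\delta_n\to0$ with $n^j\PP(\Lambda_j>\delta_nn^{j/2})\to0$ for all $j$. Let $G_n$ be the set of $\x\in S^l$ such that, for every $j$, every $j$ of its entries satisfy $\Lambda_j\le\delta_nn^{j/2}$. Then whp all $X_I$ lie in $G_n$. Moreover $\PP(\X\notin G_n)=o(1/n)$, so that
\begin{equation}\label{trunc}
\E[\Lambda(\X);\X\notin G_n]=o(n^{-1/2}).
\end{equation}

Choose $\rho_n\to0$ with $\sqrt n\min_{|t|=\rho_n}U(t)/\rho_n\to\infty$. For $0<\varepsilon<\rho_n/n$ let $h^\varepsilon$ be the mollification of $h$ in $t$ at radius $\varepsilon$. Put
\[
U^\varepsilon=\E h^\varepsilon(\X,\cdot),\qquad\bar h=h^\varepsilon1_{G_n},\qquad\bar U=\E\bar h(\X,\cdot),\qquad L=n\binom nl^{-1}\sum_I\bar h(X_I,\cdot).
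\]
It suffices to prove the assertion, uniformly in $\varepsilon$, for the minimizers on $B_\rho$ of $L(t)-(v_n+M_n\xi)\cdot t$ and $U^\varepsilon(t)-Z\cdot t/\sqrt n$. Indeed, for fixed $n$ they converge a.s.\ to their unmollified versions as $\varepsilon\to0$, and total variation is lower semicontinuous. By the area formula, their laws have inside $B_\rho$ the densities
\begin{equation}\label{dens}
\E\big[g_n(\nabla L(t))\det\nabla^2L(t)\big]\qquad\text{and}\qquad n^{d/2}\varphi_\Sigma(\sqrt n\nabla U^\varepsilon(t))\det\nabla^2U^\varepsilon(t).
\end{equation}

\emph{Step 2: a conditional local bound.} We claim that
\begin{equation}\label{local}
\E\big[g_n(\nabla L(t))\mid X_1,\ldots,X_{dl}\big]\ge n^{-d/2}\big(\varphi_\Sigma(\sqrt n\nabla\bar U(t))-o(1)\big),
\end{equation}
uniformly in $\varepsilon$, in $t\in B_{\rho_n}$ and in the values of $X_1,\ldots,X_{dl}$.

Fix these values and group the terms of $\nabla L(t)$ according to $J=I\cap\{1,\ldots,dl\}$. If $|J|=j\ge1$, the group is $O(n^{1-j})$ times a $U$-statistic in the remaining observations, whose kernel has $L^2$-norm at most $\delta_nn^{j/2}$. The group therefore has mean $o(\sqrt n)$ and variance $O(n^{2-2j}\delta_n^2n^{j-1})=o(1)$. To the group $J=\emptyset$ we apply the Hoeffding decomposition. Altogether
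\[
\nabla L(t)=y+\sum_{i=dl+1}^n\eta(X_i)+R,\qquad y=n\nabla\bar U(t)+o(\sqrt n),\qquad\E|R|^2=O(1).
\]
Here $y$ is deterministic, and $\eta$ is centered and tends to $lK_1$ in $L^2$, uniformly, by \eqref{lam}. The remainder $R$ is a sum of orthogonal Hoeffding terms, each involving at most $l$ observations.

Split the indices $dl+1,\ldots,n$ into $l+1$ sets of almost equal size. Every Hoeffding term misses one of them. Thus $R=R_0+\dots+R_l$, where $R_k$ does not involve the $k$-th set and $\E|R_k|^2=O(1)$. By \eqref{loglip},
\[
g_n(\nabla L(t))\ge\Big(1-\frac C{M_n}\sum_k|R_k|\Big)\,g_n\Big(y+\sum_i\eta(X_i)\Big).
\]
By Lemma \ref{llt}, the last factor has expectation $n^{-d/2}(\varphi_\Sigma(y/\sqrt n)+o(1))$. By the same lemma, its expectation over the $k$-th set alone is $O(n^{-d/2})$, whatever the other observations are. So the terms containing an $R_k$ contribute $O(n^{-d/2}/M_n)$, and \eqref{local} follows.

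\emph{Step 3: a common minorant.} Let $D(H_1,\ldots,H_d)$ be the mixed discriminant, that is, the symmetric multilinear form with $D(H,\ldots,H)=\det H$. It is nonnegative on positive semidefinite matrices \cite{Bapat}. With $H_I=\nabla^2\bar h(X_I,t)$,
\[
\det\nabla^2L(t)=n^d\binom nl^{-d}\sum_{I_1,\ldots,I_d}D(H_{I_1},\ldots,H_{I_d}).
\]
Keep only the terms with disjoint $I_1,\ldots,I_d$. They form a fraction $1-O(1/n)$ of all terms, and each has expectation $\det\nabla^2\bar U(t)$. In each of them, condition on the $dl$ observations involved and use \eqref{local}. We find that on $B_{\rho_n}$ the first density in \eqref{dens} is at least
\begin{equation}\label{minor}
n^{d/2}\big(\varphi_\Sigma(\sqrt n\nabla\bar U(t))-\epsilon_n\big)_+\det\nabla^2\bar U(t)
\end{equation}
for some $\epsilon_n\to0$. The same holds for the second density, because $\nabla^2U^\varepsilon\ge\nabla^2\bar U$, and $\nabla U^\varepsilon-\nabla\bar U=o(n^{-1/2})$ by \eqref{trunc}.

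On the sphere $|t|=\rho_n$ we have $\bar U(t)-\bar U(0)=U(t)+o(\rho_n/\sqrt n)$. By the choice of $\rho_n$, the set $\sqrt n\nabla\bar U(B_{\rho_n})$ therefore contains a centered ball whose radius tends to infinity. By the area formula, the integral of \eqref{minor} over $B_{\rho_n}$ tends to one. This proves the proposition.
\end{proof}

The next lemma says that a bounded perturbation moves a minimizer by only a fraction $n^{-1/2}$ of its range.

\begin{lemma}\label{stab}
Let $D_n$ be closed balls with radii $\sigma_n\to0$ and centers $b_n\to0$, and fix $M>0$. Let $\theta_n,\theta_n'\in D_n$ be functions of $X_1,\ldots,X_n$ and of an independent variable $\xi$. Suppose that $\theta_n$ minimizes $U_n$ on $D_n$ and that $nU_n(\theta_n')\le nU_n(\theta_n)+M|\theta_n-\theta_n'|$. Then $|\theta_n-\theta_n'|=O_P(\sigma_n/\sqrt n)$.
\end{lemma}

\begin{proof}
By (A3) and the central limit theorem we can fix $k$ so large that $T=l\sum_{i=1}^kK_1(X_{n+i})$ satisfies $\PP(T\cdot v\ge M+2)\ge1/3$ for all unit vectors $v$. We bound
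\[
\Gamma=U_{n+k}(\theta_n)-\min_{D_n}U_{n+k}\ge0
\]
from both sides. Let $U^{(j)}$ be the average of $h(X_I,\cdot)$ over those $I\subseteq\{1,\ldots,n+k\}$ that contain exactly $j$ indices above $n$. Then
\begin{equation}\label{incr}
U_{n+k}-U_n=\sum_{j=1}^lw_j\,(U^{(j)}-U_n),\qquad nw_1\to lk,\qquad nw_j\to0\quad(j\ge2).
\end{equation}

Since $U_{n+k}$ is an average of copies of $U_n$, we have $\E\min_{D_n}U_{n+k}\ge\E\min_{D_n}U_n$. Hence $\E\Gamma\le\E(U_{n+k}-U_n)(\theta_n)$. Both $U_n$ and $\E[U^{(j)}\mid X_1,\ldots,X_n]$ are $U$-processes with mean $U$ whose kernels have square integrable Lipschitz constants. Every such process $V_n$ satisfies
\[
\E\sup_{t\in D_n}|(V_n-U)(t)-(V_n-U)(b_n)|=O(\sigma_n/\sqrt n).
\]
For sample means this is the maximal inequality for Lipschitz classes \cite[Example 19.7 and Corollary 19.35]{vdV}. It extends to $U$-statistics by Hoeffding's representation as averages of sample means. Thus \eqref{incr} gives $\E[n\Gamma]=O(\sigma_n/\sqrt n)$.

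By \eqref{lam}, \eqref{incr} and the law of large numbers, $t\mapsto n(U_{n+k}-U_n)(t)-T\cdot t$ has Lipschitz constant $o_P(1)$ on $D_n$. So whp
\[
n\Gamma\ge nU_{n+k}(\theta_n)-nU_{n+k}(\theta_n')\ge T\cdot(\theta_n-\theta_n')-(M+1)|\theta_n-\theta_n'|.
\]
As $T$ is independent of $(\theta_n,\theta_n')$, we get $\PP(|\theta_n-\theta_n'|>y)\le3\PP(n\Gamma>y)+o(1)$ uniformly in $y>0$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{doa}]
Assume (1) or (2). Then $b_n\to0$. Put $\sigma_n=\|A_n^{-1}\|$, and choose $\tau_n\to\infty$ with $\tau_n\sigma_n\to0$ and $\epsilon_n:=\tau_n^3\sigma_n\|A_n\|/n\to0$. In particular $\tau_n=o(n^{1/3})$. Let $D_n$ be the ball of radius $\tau_n\sigma_n$ around $b_n$, and let $\xi$ be uniform on the unit ball.

Among the minimizers of $U_n$ on $D_n$, let $\theta_n$ be the one nearest to $m_n$. Let $\theta_n'$ minimize $L_n(t)=nU_n(t)-M_n\xi\cdot t$ on $D_n$. If $M_n\le\tau_n$ tends to infinity slowly enough, Lemma \ref{stab} shows that whp
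\begin{equation}\label{close}
M_n|\theta_n-\theta_n'|\le\beta_n:=\tau_n^2\sigma_n/\sqrt n=o(\tau_n\sigma_n).
\end{equation}
Put $m_n^0=m_n(M_n\xi)$. Under (1), $m_n$ lies whp within $\tau_n\sigma_n/2$ of $b_n$. Under (2) the same holds for $m_n^0$, by Proposition \ref{tv}. In either case \eqref{close} shows that whp both $\theta_n$ and $\theta_n'$ are interior points of $D_n$. By convexity and the choice of $\theta_n$, it follows that $\theta_n=m_n$ and $\theta_n'=m_n^0$. Hence whp
\begin{equation}\label{near}
L_n(m_n)\le\min_{B_\rho}L_n+\beta_n.
\end{equation}

Let $e$ be the $i$-th row of $A_n$. Put $v_n=\sqrt n\,e/(\tau_n|e|)$ and $m_n^\pm=m_n(M_n\xi\pm v_n)$. Minimality of $m_n^\pm$ gives $\pm v_n\cdot(t-m_n^\pm)\le L_n(t)-L_n(m_n^\pm)$ for $t\in B_\rho$. We take $t=m_n^0$ and $t=m_n$ and use \eqref{near}. Then whp
\[
e\cdot m_n^-\le e\cdot m_n^0\le e\cdot m_n^+,\qquad e\cdot m_n^--\epsilon_n\le e\cdot m_n\le e\cdot m_n^++\epsilon_n.
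\]
Let $\psi(t)=\arctan(e\cdot(t-b_n))$. By Proposition \ref{tv}, the nonnegative variable $\psi(m_n^+)-\psi(m_n^-)$ has expectation $o(1)$. Hence $\psi(m_n)-\psi(m_n^0)\to0$ in probability. This holds for every $i$, and one of the sequences $A_n(m_n-b_n)$ and $A_n(m_n^0-b_n)$ is tight. So $A_n(m_n-m_n^0)\to0$ in probability. A last application of Proposition \ref{tv} shows that both (1) and (2) hold.
\end{proof}

\section{Proof of the first part of Theorem \ref{main}}

\begin{proposition}\label{struct}
If $(\bar m_{n,j}/a_{n,j})_{j\le r}\dto Y$ for some rates, then $(Y_1,\ldots,Y_r)$ is of triangular type.
\end{proposition}

\begin{proof}
For small $s>0$ let $a_j(s)=a_{\lceil s^{-2}\rceil,j}$, which varies regularly at $0$ with index $q_j$. Put
\[
f_s(z)=U^*(sz)/s,\qquad T^s(z)=\big(\nabla_jf_s(z)/a_j(s)\big)_{j\le r}.
\]
The law of $cZ$ is continuous in $c>0$ in total variation, so $T^s(Z)\dto Y$ as $s\to0$. By absolute continuity, $T^s(\xi)=O_P(1)$ for every $\xi$ with a density.

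\emph{Step 1: the first block.} The convex functions $g_s=f_s/a_1(s)$ satisfy $g_s(0)=0$ and $0\le g_s(z)\le z\cdot\nabla g_s(z)$. By Lemma \ref{tight} they are relatively compact as $s\to0$. Every limit $g$ satisfies $\nabla g(Z)\deq(Y_1,0,\ldots,0)$. By McCann's theorem \cite{McCann}, two gradients of convex functions that map an absolutely continuous law to the same law agree almost everywhere with respect to it. So $g_s$ converges to a convex function $\phi_1\ge0$ of $z_1$ alone. The identity $g_s(tz)=t\,g_{st}(z)\,a_1(st)/a_1(s)$ shows that $\phi_1$ is homogeneous of degree $1+q_1$.

\emph{Step 2: triangular structure.} The other blocks of $T^s$ need not converge, so we average over scales. Let $s=s_N$ be random, with $\log(1/s_N)$ uniform on $[N,2N]$. Let $\xi,\xi',\xi''$ be standard normal, and let all four variables be independent. Define random convex functions on $\R^{d_j}$ by
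\[
G_j(y)=\frac{f_s(\xi_{<j},y,\xi'_{>j})-f_s(\xi_{<j},\xi'_{\ge j})}{a_j(s)},\qquad
\tilde G_j(y)=\frac{f_s(\xi_{<j},y,\xi_{>j})-f_s(\xi_{<j},\xi'_{\ge j})}{a_j(s)}.
\]
If $z$ and $z'$ differ only in blocks $\ge j$, convexity gives
\[
|f_s(z)-f_s(z')|\le|z-z'|\max\{|\nabla_{\ge j}f_s(z)|,|\nabla_{\ge j}f_s(z')|\}.
\]
Every vector assembled from blocks of $\xi,\xi',\xi''$ is standard normal. Therefore $G_j(\xi_j'')=O_P(1)$ and $\tilde G_j(\xi''_j)-G_j(\xi''_j)=o_P(1)$. By Lemma \ref{tight}, all these functions converge in distribution along a subsequence, jointly with $(\xi,T^s(\xi))$, and $G_j$ and $\tilde G_j$ have the same limit $G_j^\infty$.

The vector $\xi_{\ge j}$ is independent of $(\xi_{<j},G_1,\ldots,G_j)$, and this persists in the limit. In particular $G_j^\infty$ is a.s.\ differentiable at $\xi_j$, and $T_j^s(\xi)=\nabla\tilde G_j(\xi_j)$ has the limit $\nabla G_j^\infty(\xi_j)$. Also, the conditional law of $G_j^\infty$ given $\xi$ and $G_1^\infty,\ldots,G^\infty_{j-1}$ does not depend on $\xi_{\ge j}$. Generating these conditional laws one after another from independent uniform variables, we may write $G_j^\infty=\psi_j(\xi_{<j},\cdot,\omega)$, with $\psi_j$ Borel and $\omega$ independent of $\xi$. With $T=(\nabla_j\psi_j)_{j\le r}$ we obtain, along the subsequence,
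\begin{equation}\label{stable}
(\xi,T^{s_N}(\xi))\dto(\xi,T(\xi,\omega)).
\end{equation}
By Step 1, $T_1=\nabla\phi_1$ almost everywhere. Relation \eqref{stable} extends to every independent $\xi$ with a density: approximate its density with respect to the normal law in $L^1$ by bounded continuous functions. In particular $T(Z,\omega)\deq Y$.

\emph{Step 3: homogeneity.} Fix $t>0$, and let $t^Q$ multiply block $j$ by $t^{q_j}$. We have $T^s_j(tz)=T_j^{st}(z)a_j(st)/a_j(s)$, and the total variation distance between $ts_N$ and $s_N$ tends to zero. Applying \eqref{stable} to $\xi$ and to $t\xi$, we get
\[
(\xi,T(t\xi,\omega))\deq(\xi,t^QT(\xi,\omega)).
\]
By Fubini's theorem, for almost every $z$ we have $t^{-Q}T(tz,\omega)\deq T(z,\omega)$ for almost every $t$. So this remains true for $t=\varrho/|z_1|$, where $\varrho$ is independent and uniform on $[1,2]$. For $j\ge2$ put
\[
\phi_j(z_{\le j},\omega,\varrho)=(|z_1|/\varrho)^{1+q_j}\,\psi_j(\varrho z_{\le j}/|z_1|,\omega),
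\]
with the value $0$ if $z_1=0$. These functions are convex in $z_j$ and homogeneous of degree $1+q_j$. Encoding $(\omega,\varrho)$ by one uniform variable gives \eqref{type}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
If $p=r$, then $a_{n,1}/a_{n,r}=o(n)$, and Theorem \ref{doa} and Proposition \ref{struct} apply. If $p<r$, merge the blocks $p+1,\ldots,r$ and give the new block the rate $a_{n,1}n^{-c}$, where $\alpha_p-\alpha_1<c<1$. Then \eqref{cond} holds, and \eqref{conv} holds with limit $(Y_1,\ldots,Y_p,0)$. We conclude as before.
\end{proof}

\section{Proof of the second part of Theorem \ref{main}}

We prove the assertion for all rates with the following two properties, where conditions on blocks that do not exist are void.
\begin{itemize}
\item[(R1)] Either $\alpha_1>0$, or $a_{n,1}=1/\log n$ and $a_{n,2}=o(\log^{-6}n)$.
\item[(R2)] $n\,a_{n,p+1}/a_{n,1}\le\exp(-\log^{0.99}n)$ for large $n$.
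\end{itemize}
Such rates exist for all exponents. Both properties are automatic if $\alpha_1>0$ and no $\alpha_j$ equals $\alpha_1+1$. We write $z^1$ for the first real coordinate of $z$. Since $h$ may be multiplied by a constant, we assume $\mathrm{Var}\,Z^1=1$.

The idea is as follows. We arrange that $m_n\in\partial f(S_n/c_n)$, where $f$ is a convex function of our choice, $S_n$ is a random walk with $S_n^1\in\mathbb Z$, and $c_n=n^{1+o(1)}$ whp takes only $n^{o(1)}$ values. The typical values of $S_n^1/c_n$ are then $n^{-1+o(1)}$ apart, and each of them reveals the sample size up to a factor $1+o(1)$. At this spacing, convexity leaves the fast blocks of $\nabla f$ free.

\subsection{Scales and the first block}

For large $x$ put
\[
\beta(x)=\exp(-x^{0.9}),\qquad\nu(x)=e^x\beta(x),\qquad s(x)=e^{x/2}/\nu(x).
\]
Let $\nu_n=\nu(\log n)$ and $s_n=s(\log n)$. In this section $a_j(\cdot)$ is defined by $a_j(s(x))=a_{\lfloor e^x\rfloor,j}$. Since $(\log s)'(x)\to-1/2$, it varies regularly at $0$ with index $q_j$.

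Choose convex $C^1$ functions $\chi_1,\chi_2,\chi_3$ on $[0,\infty)$ with $\chi_k(0)=\chi_k'(0)=0$ as follows. The functions $e_k(s)=s\chi_k''(s)$ vary regularly at $0$ with index $q_1$ and are asymptotic to increasing functions. Moreover, with $\ell=\log(1/s)$,
\begin{equation}\label{chi}
\chi_1'\sim a_1,\qquad\chi_2'=o(e_1),\qquad\chi_3'=o(e_2),\qquad a_2=o(e_3),\qquad e_3\ge a_1\ell^{-6}\qquad(s\to0).
\end{equation}
If $q_1>0$, take $e_k=q_1a_1\epsilon^{k-1}$ with a slowly varying $\epsilon(s)$ that tends to zero slowly enough. If $q_1=0$, take $\chi_1'=1/(2\ell)$, $\chi_2'=\ell^{-3}$ and $\chi_3'=\ell^{-5}$ near $0$. In both cases
\[
\eta_k(s):=s\chi_k'(s)-\chi_k(s)\sim s\,e_k(s)/(1+q_1).
\]

The function $\gamma=((1+q_1)\phi_1)^{1/(1+q_1)}$ is nonnegative and homogeneous of degree one, and has convex sublevel sets. Hence it is convex. Put
\[
F(z)=\chi_1(\gamma(z_1))+\chi_2(|z_1|),\qquad H(z)=\eta_1(\gamma(z_1))+\eta_2(|z_1|).
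\]
Then $F$ is convex, and
\begin{equation}\label{F}
\frac{F(sz)}{s\,a_1(s)}\to\phi_1(z_1)\quad(s\to0),\qquad y\cdot z-F(z)=H(z)\quad\text{for }y\in\partial F(z).
\end{equation}

\subsection{The data}

For $i\ge i_0$, with $i_0$ large, let
\begin{gather*}
x_i=i^{10/11},\qquad\pi_i=\exp(-x_i+x_i^{0.2}),\qquad\Lambda_i=\pi_i^{-1/2}/i,\\
v_i=\exp\lfloor\log\eta_1(s(x_i))\rfloor,\qquad\kappa_i=(1+V_i/i)\,\frac{\beta(x_i)-\beta(x_{i+1})}{\pi_i}.
\end{gather*}
A unit interval near $x$ contains about $1.1\,x^{0.1}$ of the points $x_i$. We fix the numbers $V_i\in[0,1]$ so that, for all large integers $y$,
\begin{equation}\label{dioph}
\Big|\sum_{i:\,|x_i-y|\le4y^{0.2}}j_i\kappa_i\Big|\ge\nu(y)\exp(-y^{0.93})
\end{equation}
for every nonzero integer vector $(j_i)$ with $|j_i|\le\exp(2y^{0.6})$. Independent uniform $V_i$ have this property a.s. Indeed, there are $\exp(O(y^{0.9}))$ such vectors. In this range $\log(\kappa_i/i)=\log\nu(y)+O(y^{0.2})$, so each vector violates \eqref{dioph} with probability at most $\exp(-y^{0.93}+O(y^{0.2}))$. Now apply the Borel--Cantelli lemma.

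An observation is a pair $(\xi,\iota)$ with independent components. The vector $\xi$ is centered with covariance $\Sigma$, and $\xi^1=\pm1$. The \emph{type} $\iota$ equals $i\ge i_0$ with probability $\pi_i$, and equals $0$ otherwise. Let $S_n$ be the sum of the first $n$ vectors $\xi$, and let $k_i$ count the type $i$ among these observations. Call $i\ge i_0$ \emph{active} if $v_i<H(S_n/\nu_n)$, and put
\[
c_n=\sum_{i\text{ active}}k_i\kappa_i,\qquad\zeta_n=S_n/c_n.
\]

\begin{lemma}\label{clock}
\begin{itemize}
\item[(a)] $c_n/\nu_n\to1$ in probability, $\zeta_n/s_n\dto Z$, and $\eta_2(s_n)/H(\zeta_n)=O_P(1)$.
\item[(b)] If $H_n/H(\zeta_n)\to1$ in probability, then whp $v_i<H_n$ for all active $i$, and $v_i>H_n$ for all other $i$.
\item[(c)] Whp $\kappa_i|\zeta_n|<\Lambda_i$ for all active $i$ with $k_i>0$.
\item[(d)] Let $\delta(s)=s\exp(-\log^{0.96}(1/s))$. There is a set $\mathcal N\subset(-1,1)\setminus\{0\}$ that whp contains $\zeta_n^1$, such that $|u-u'|\ge|u|\delta(|u|)$ for distinct $u,u'\in\mathcal N$. There is a function $\hat s:\mathcal N\to(0,\infty)$ with $\hat s(\zeta_n^1)/s_n\to1$ in probability and $\log(\hat s(u)/|u|)=O(\log\log(1/|u|))$.
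\end{itemize}
\end{lemma}

\begin{proof}
Write $x=\log n$ and $\bar\zeta_n=S_n/\nu_n$. Then $\bar\zeta_n/s_n=S_n/\sqrt n\dto Z$, and we pass to a coupling where this convergence is almost sure. If $\gamma(Z_1)>0$, then $H(\bar\zeta_n)/\eta_1(s_n)\to\gamma(Z_1)^{1+q_1}$. Otherwise $Z_1$ is a.s.\ interior to the convex cone $\{\gamma=0\}$, and $H(\bar\zeta_n)/\eta_2(s_n)\to|Z_1|^{1+q_1}$. These limits are positive and have no atoms. With \eqref{chi} it follows that
\begin{equation}\label{H}
\log H(\bar\zeta_n)=\log\eta_1(s_n)+O_P(\log x),\qquad1/\mathrm{dist}(\log H(\bar\zeta_n),\mathbb Z)=O_P(1).
\end{equation}
By Potter's bounds, whp all $i$ with $x_i\ge x+\log^2x$ are active, and no $i$ with $x_i\le x-\log^2x$ is active.

(a) There are $O(x^{0.3})$ types with $x-\log^2x\le x_i\le x+x^{0.2}/2$, and each has $n\pi_i\ge\exp(x^{0.2}/3)$. By Chebyshev's inequality, $k_i/(n\pi_i)\to1$ in probability uniformly over them. The types with larger $x_i$ contribute $O(n\beta(x+x^{0.2}/2))=o(\nu_n)$ in expectation. The sum of the $\pi_i\kappa_i$ telescopes up to a factor $1+o(1)$, and $\beta(x\pm\log^2x)\sim\beta(x)$. Hence $c_n/\nu_n\to1$. Consequently $H(\zeta_n)/H(\bar\zeta_n)\to1$, and (a) follows.

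(b) This follows from the second relation in \eqref{H}, because $\log v_i\in\mathbb Z$.

(c) The sum of $n\pi_i$ over the types with $n\pi_i<1/x$ is $O(x^{-0.9})$, so whp none of them occurs. In particular, whp all types that occur have $x_i\le x+2x^{0.2}$ and $i=O(x^{1.1})$. By (a),
\[
\frac{\kappa_i|\zeta_n|}{\Lambda_i}\le O_P(1)\,\frac{\beta(x_i)}{\beta(x)}\,\frac i{\sqrt{n\pi_i}}.
\]
If $x-\log^2x\le x_i\le x+x^{0.2}/2$, the first fraction on the right is bounded and the second tends to zero. For the larger $x_i$ that occur, the first is at most $\exp(-x^{0.1}/3)$ and the second is $O(x^{1.6})$.

(d) For an integer $y$, let $\mathcal C_y$ consist of the numbers $c=\sum j_i\kappa_i$ in $[\nu(y)/3,3\nu(y)]$ of the following form: the sum runs over $|x_i-y|\le3y^{0.2}$, the $j_i$ are integers in $[0,\exp(2y^{0.2})]$, and some $j_i$ equals $1$. Then $|\mathcal C_y|\le\exp(O(y^{0.5}))$.

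Whp $c_n\in\mathcal C_{\lfloor x\rfloor}$. The size of $c_n$ and the range of types were found above. The bound on the counts follows from Markov's inequality. Finally, the number of types with $1\le n\pi_i\le2$ tends to infinity, they are whp active, and any fixed number of their counts are asymptotically independent Poisson variables. So whp one of these counts is $1$.

Call an integer $b$ \emph{good at level} $y$ if $e^{y/2}/y\le|b|\le ye^{y/2}$ and
\begin{equation}\label{good}
|bc'-b'c|\ge c'\exp(-y^{0.95})\qquad\text{for all }b'\in\mathbb Z,
\end{equation}
whenever $c\in\mathcal C_y$, $c'\in\mathcal C_{y'}$, $c'\ne c$ and $|y'-y|\le\log^2y$.

Fix such a pair $c,c'$, with coefficient vectors $\mathbf j,\mathbf j'$. Suppose that two integers at distance $k\in[1,\exp(y^{0.6})]$ both violate \eqref{good}. Then $|kc'-k'c|<2c'\exp(-y^{0.95})$ for an integer $k'$ with $|k'|\le(k+1)c'/c$. The vectors $\mathbf j$ and $\mathbf j'$ are distinct and nonnegative, and each has an entry $1$. So they are not proportional, and $k\mathbf j'-k'\mathbf j\ne0$. Since $c'\le3\nu(y)\exp(\log^2y)$, this vector contradicts \eqref{dioph} for large $y$.

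Thus the violators for one pair are more than $\exp(y^{0.6})$ apart. For $y=\lfloor x\rfloor$, unimodality of the binomial law shows that $S_n^1$ is one of them with probability $O(\exp(-y^{0.6}))$. There are $\exp(O(y^{0.5}))$ pairs, so $S_n^1$ is whp good at level $\lfloor x\rfloor$.

Let $\mathcal N$ be the set of all $u=b/c$ with $c\in\mathcal C_y$ and $b$ good at level $y$, where $y\ge y_0$ is large. For such a point, $\log|u|=\log s(y)+O(\log y)$. Let $u'=b'/c'$ be a point of level $y'$ with $(b',c')\ne(b,c)$. If $|y'-y|>\log^2y$, then $|u|$ and $|u'|$ differ by a factor of at least two. Otherwise
\[
|u-u'|\ge\exp(-y^{0.95})/c\ge s(y)^2\beta(y)\exp(-y^{0.95})/3.
\]
In both cases $|u-u'|\ge|u|\delta(|u|)$. In particular $u$ determines $c$, and $\hat s(u)=s(\nu^{-1}(c))$ has the required properties by (a).
\end{proof}

\subsection{The function $f$}

Enlarging $\omega$ if necessary, we can realize all of $Y$ as a function of $(Z_{\le p},\omega)$, with the first $p$ blocks given by \eqref{type}. For $j>p$ write $Y_j=T_j(Z_{\le p},\omega)$ and put $\phi_j=T_j\cdot z_j$. Then $Y_j=\nabla_j\phi_j(Z_{\le j},\omega)$ for all $j$. From now on $\omega$ is read modulo $1$.

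Lemma \ref{smooth} provides, for $j\ge2$ and $N\in\mathbb N$, functions $\phi_j^N(z_{\le j},\omega)$ that are smooth on $\{z^1\ne0\}$, have $\nabla_j^2\phi_j^N$ positive definite, and satisfy $\nabla_j\phi_j^N(Z_{\le j},\omega)\to Y_j$ in probability. For $j\le p$ we apply that lemma on the hyperplanes $z^1=\pm1$ and extend by homogeneity of degree $1+q_j$. Put
\[
V_n^N=\big(\nabla_j\phi_j^N(\zeta_n/s_n,\,L_N\log|\zeta_n^1|)\big)_{2\le j\le r}.
\]
By the Riemann--Lebesgue lemma, $(Z,L\log|Z^1|+c)\dto(Z,\omega)$ as $L\to\infty$, uniformly in $c\in\R$. In view of Lemma \ref{clock}(a), we can therefore choose the constants $L_N$ so large that
\begin{equation}\label{V}
(\zeta_n/s_n,V_n^{N_n})\dto(Z,Y_2,\ldots,Y_r)
\end{equation}
whenever $N_n\to\infty$ slowly enough.

We now attach a convex function $g_u$ to every point $u$ of two separate index sets, namely $\mathcal N_0=\{\pm2^{-k}:k\ge k_0\}$ and $\mathcal N$. Its parameters are
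\[
\begin{array}{llll}
u\in\mathcal N_0:&\sigma=|u|,&(j_0,j_1)=(1,p),&w=\sqrt{a_2(\sigma)e_3(\sigma)},\\[2pt]
u\in\mathcal N:&\sigma=\hat s(u),&(j_0,j_1)=(p,r),&w=a_{p+1}(\sigma)\log(1/\sigma).
\end{array}
\]
If $j_0=j_1$, let $g_u=0$. Otherwise consider, on the convex set $Q=\{y:|y|\le N,\ \mathrm{sign}(u)\,y^1\ge1/N\}$, the function
\[
G(y)=w|y_{\le j_0}|^2+\sum_{j_0<j\le j_1}a_j(\sigma)\,\phi_j^N\big(y_{\le j},L_N\log|\sigma y^1|\big).
\]
Fix $N$, let $u\to0$, and treat $y_{\le j_0}$ as one block. The diagonal blocks of the Hessian of $G$ in $y_{\le j_1}$ are $w(2I+o(1))$ and $a_j(\sigma)(\nabla_j^2\phi_j^N+o(1))$. Each off-diagonal block is of the order of the smaller of the two weights involved, which is negligible against their geometric mean. So $G$ is convex on $Q$ for small $u$. Extend it to $\R^d$ as the supremum of its tangent planes, and put $g_u(z)=\sigma(G(z/\sigma)-G(0))$.

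The Lipschitz constant of $g_u$ is $O(w)$. On $\mathcal N_0$ this is $o(e_3(|u|))$. On $\mathcal N$ it is $o(a_p(\sigma))$, because $\alpha_p<\alpha_{p+1}$. There it is also $o(e_3(|u|)\delta(|u|)^2)$, by \eqref{chi}, Lemma \ref{clock}(d) and the bound
\[
a_{p+1}(\sigma)\le a_1(\sigma)\,\sigma^2\exp(-\log^{0.99}(1/\sigma)),
\]
which follows from (R2). This is the point where the gap $1$ between the exponents is needed.

All these statements hold for fixed $N$, as do the $o_P(1)$ estimates below. They therefore remain true if $N=N(u)$ tends to infinity slowly enough as $u\to0$, after finitely many $u$ are discarded. On $\mathcal N_0$ we let $N(u)$ depend monotonically on $|u|$. We extend it as a constant over each of the intervals $I_u$ that Lemma \ref{glue} associates with $\mathcal N_0$, and use this extension on $\mathcal N$.

Lemma \ref{glue}, applied to $\mathcal N_0$ (with $\delta=1/2$) and to $\mathcal N$, yields two convex functions $g$ and $\tilde g$. Put
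\[
f(z)=F(z)+g(z)+\tilde g(z)+|z|^{3+q_r}.
\]
Then $f$ is strictly convex and superlinear, and $0\le f(z)=o(|z|)$ as $z\to0$.

We compute $\partial f(\zeta_n)$. Since $\zeta_n/s_n$ has a Gaussian limit, Lemma \ref{glue} shows that whp, near $\zeta_n$, the function $g$ equals its term with $\zeta_n^1\in I_u$, and $\tilde g$ equals its term with $u=\zeta_n^1$. Both terms use the same $N=N(\zeta_n^1)$, and in both cases $\zeta_n/\sigma$ is whp interior to $Q$.

For $2\le j\le p$, the main contribution to block $j$ comes from $g$. Homogeneity of $\phi_j^N$ and regular variation of $a_j$ allow us to replace $\sigma$ by $s_n$ in it. For $j>p$, the main contribution comes from $\tilde g$, where $\sigma/s_n\to1$, and $g$ contributes nothing. So, uniformly in $\theta\in\partial f(\zeta_n)$,
\[
(\theta_j/a_{n,j})_{2\le j\le r}=V_n^{N(\zeta_n^1)}+o_P(1).
\]
If $N(\cdot)$ changes rarely enough, then whp $N(\zeta_n^1)$ takes one of two deterministic values, according as $|\zeta_n^1|/s_n$ lies below or above a deterministic threshold. As $|Z^1|$ has no atoms, \eqref{V} holds with $N(\zeta_n^1)$ in place of $N_n$.

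The gradient of $f-F$ at $\zeta_n$ is $O_P(\chi_3'(s_n))=o_P(e_2(s_n))$, which is negligible against $a_{n,1}$. By \eqref{F} and the convergence of subgradients \cite[Theorem 24.5]{Rock}, the first block converges jointly with the others to $\nabla\phi_1(Z_1)$. Hence for every measurable choice of $\theta_n\in\partial f(\zeta_n)$,
\begin{equation}\label{limit}
(\theta_{n,j}/a_{n,j})_{j\le r}\dto Y.
\end{equation}
Let $W=f^*$ be the convex conjugate of $f$. The same gradient bound, together with \eqref{F} and Lemma \ref{clock}(a), gives uniformly in $\theta\in\partial f(\zeta_n)$
\begin{equation}\label{W}
W(\theta)=\theta\cdot\zeta_n-f(\zeta_n)=H(\zeta_n)+o_P(s_ne_2(s_n))=H(\zeta_n)(1+o_P(1)).
\end{equation}

\subsection{The kernel}

The function $W$ is finite, convex and $C^1$, with $W(0)=0$ and $W>0$ elsewhere. Put $w_0=0$ and
\[
w_i(t)=\inf_{t'}\big\{\kappa_i(W(t')-v_i)_++\Lambda_i|t-t'|\big\},\qquad h((\xi,\iota),t)=w_\iota(t)-\xi\cdot t.
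\]
For $l>1$ we average this kernel over the $l$ arguments, which changes neither $U_n$ nor $\Sigma$.

Each $w_i$ is convex and $\Lambda_i$-Lipschitz, and vanishes exactly on the neighbourhood $\{W\le v_i\}$ of $0$. Since $\sum\pi_i\Lambda_i^2<\infty$, (A1) holds, and $U=\sum\pi_iw_i$ is $o(|t|)$ at $0$. Since $v_i\to0$, $U$ is positive away from $0$. Thus (A2) holds, and (A3) holds with the given $\Sigma$.

On the compact convex set $\partial f(\zeta_n)$ we have $\nabla W=\zeta_n$. Consider the finitely many types that occur in the sample. By \eqref{W} and Lemma \ref{clock}(b),(c), whp there is a neighbourhood of $\partial f(\zeta_n)$ on which $w_i=\kappa_i(W-v_i)$ for the active ones and $w_i=0$ for the others. On this neighbourhood
\[
nU_n(t)=c_nW(t)-S_n\cdot t+\text{const}.
\]
The minimizers of the right side are exactly the points of $\partial f(\zeta_n)$. By convexity the same is true of $U_n$. Now \eqref{limit} is \eqref{conv}, and Theorem \ref{main} is proved.\qed

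\section{Examples in statistics}

\begin{example}[\textbf{median regression with two strata}]
Let $h((x,y),t)=|y-x\cdot t|-|y|$, with a bounded regressor $x=(x_1,x_2)$. Let $y$ have a continuous conditional distribution function $F_x$. Suppose that, uniformly in $x$ as $u\to0$, we have $2F_x(u)-1\sim u$ if $x_1=0$, and $2F_x(u)-1\sim\mathrm{sign}(u)|u|^\kappa$ otherwise, where $\kappa>1$. Assume that $\E[x_1x_1^\top]$ and $J=\E[x_2x_2^\top;x_1=0]$ are nonsingular. Then (A1)--(A3) hold with $\Sigma=\E[xx^\top]$. With $\Psi_j(t_1)=\E[x_j\,\mathrm{sign}(x_1\cdot t_1)|x_1\cdot t_1|^\kappa]$,
\[
\sqrt n\,\nabla U(n^{-1/(2\kappa)}t_1,n^{-1/2}t_2)\to(\Psi_1(t_1),Jt_2+\Psi_2(t_1))
\]
locally uniformly, and the limit is a homeomorphism of $\R^d$. So Theorem \ref{doa} gives
\[
(n^{1/(2\kappa)}m_{n,1},\sqrt n\,m_{n,2})\dto\big(Y_1,J^{-1}(Z_2-\Psi_2(Y_1))\big),\qquad Y_1=\Psi_1^{-1}(Z_1).
\]
This is a triangular type without $\omega$, like the limits in \cite{Radchenko}.
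\end{example}

\begin{example}[\textbf{scale mixtures}]\label{mix}
Let $d_1=d_2=1$, $\Sigma=I$, $\phi_1=z_1^2/2$ and $\phi_2=\sigma(\omega)z_2^2/2$ with $\sigma\ge0$. By Theorem \ref{main}(2), $(\sqrt n\,m_{n,1},\sqrt n\log n\,m_{n,2})$ can converge to $(Z_1,\sigma(\omega)Z_2)$. In particular, the limit can consist of a normal and an independent Cauchy variable. This law has no representation \eqref{type} without $\omega$. Indeed, $\nabla_2\phi_2(z_1,\cdot)$ would be the increasing map from the normal to the Cauchy law for almost every $z_1$, and that map is not homogeneous.
\end{example}

\begin{example}[\textbf{normal limits and the threshold}]\label{normal}
In \eqref{type} we have $Y_j=R^{q_j}\nabla_j\phi_j(Z_{\le j}/R,\omega)$, where $R^2=Z^\top\Sigma^{-1}Z$ is a $\chi^2_d$ variable independent of $Z/R$. If $\alpha_j>0$ and $Y_j$ is not a.s.\ zero, it follows that
\[
\PP(|Y_j|>y)\ge\exp(-Cy^{1/\alpha_j})\qquad\text{for large }y.
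\]
So a block of a triangular type with $\alpha_j>1/2$ cannot be nondegenerate normal. By Theorem \ref{main}, the statement
\[
(\sqrt n\,m_{n,1},\ n^\alpha m_{n,2})\dto N(0,I_2)
\]
is false for every pair $(P,h)$ with (A1)--(A3) if $1/2<\alpha<3/2$. It is true for some such pair whenever $\alpha>3/2$.

By (R2), the same limit occurs with $n^\alpha$ replaced by $n^{3/2}\exp(\log^{0.99}n)$. Proposition \ref{struct} shows that $\bar m_n$ cannot have this limit. Hence Theorem \ref{doa} fails for a sequence of diagonal matrices with condition number $n^{1+o(1)}$.
\end{example}

\section{Appendix}

\begin{lemma}\label{llt}
Let $g_n$ be as in the proof of Proposition \ref{tv}. Let $\eta_n$ be centered and converge in $L^2$ to a vector with covariance $\Sigma$. Let $T_n$ be a sum of $N_n$ independent copies of $\eta_n$, where $N_n/n\to c>0$. Then
\[
\sup_y\big|n^{d/2}\,\E g_n(y+T_n)-\varphi_{c\Sigma}(y/\sqrt n)\big|\to0.
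\]
\end{lemma}

\begin{proof}
Denote characteristic functions by a hat. By Fourier inversion it suffices to show that $\hat g_n(u/\sqrt n)\,\hat\eta_n(-u/\sqrt n)^{N_n}\to\exp(-c\,u^\top\Sigma u/2)$ in $L^1$. The first factor is bounded by one, tends to one, and vanishes unless $|u|/\sqrt n\le C/M_n$. Uniform integrability of $|\eta_n|^2$ gives $\hat\eta_n(v)=1-v^\top\Sigma v/2+o(|v|^2)$ as $v\to0$ and $n\to\infty$. This yields pointwise convergence and a Gaussian majorant.
\end{proof}

\begin{lemma}\label{tight}
Let $G_N$ be random convex functions on $\R^k$, and let $\xi$ be an independent standard normal vector. If $G_N(\xi)=O_P(1)$, then $(G_N)$ is tight for locally uniform convergence.
\end{lemma}

\begin{proof}
Fix $R>0$. Take small balls around the vertices of a large simplex, such that any choice of one point from each has a convex hull containing $B_{4R}$. For large $C$, with probability close to one, the set $\{|G_N|\le C\}$ has normal measure so close to one that it meets each of these balls and also $B_R$. Then $G_N\le C$ on $B_{4R}$, and $G_N(y_0)\ge-C$ for some $y_0\in B_R$. Reflection in $y_0$ gives $G_N\ge-3C$ on $B_{2R}$. This bounds the Lipschitz constant on $B_R$, and the Arzel\`a--Ascoli theorem applies.
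\end{proof}

\begin{lemma}\label{smooth}
Let $E$ be the product of a Euclidean space and a circle. Let $\phi:E\times\R^k\to\R$ be Borel, and convex in its second argument $v$. Then there are smooth functions $\phi^N$ with $\nabla_v^2\phi^N$ positive definite and $\nabla_v\phi^N\to\nabla_v\phi$ locally in measure.
\end{lemma}

\begin{proof}
We may assume $\phi(y,0)=0$. Replace $\phi(y,v)$ by $\inf_{v'}\{\phi(y,v')+R|v-v'|\}$ if $\phi(y,\cdot)\ge-R|\cdot|$, and by $0$ otherwise. For each $y$, this agrees with $\phi(y,\cdot)$ on any given compact set once $R$ is large. The new function is convex and $R$-Lipschitz in $v$, and vanishes at $v=0$. Mollification in $(y,v)$ preserves convexity in $v$ and approximates its $v$-gradient in $L^1_{\rm loc}$. Add a small multiple of $|v|^2$ and take a diagonal sequence.
\end{proof}

\begin{lemma}\label{glue}
Let $\chi_3$ and $e_3$ be as in Section 4, and let $\delta$ be positive, bounded and nondecreasing. Let $\mathcal M$ be an infinite set of nonzero numbers in a small neighbourhood of $0$, with $|u-u'|\ge|u|\delta(|u|)$ for distinct $u,u'\in\mathcal M$. Let $\tau_u$ be the tangent to $y\mapsto\chi_3(|y|)$ at $u$, and let $I_u$ be the interval on which $\tau_u=\sup_{u'\in\mathcal M}\tau_{u'}$. Let $g_u$ be convex on $\R^d$, with $g_u(0)=0$ and Lipschitz constant $\lambda_u=o(e_3(|u|)\delta(|u|)^2)$ as $u\to0$. Then
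\[
g(z)=\sup_{u\in\mathcal M}\{\tau_u(z^1)+g_u(z)\}
\]
is finite and convex, $g\ge0$, and $g(z)=o(|z|)$ as $z\to0$. For every $\epsilon\in(0,1)$ and all sufficiently small $u\in\mathcal M$, the function $g$ equals its $u$-th term near every $z$ with
\[
z^1\in u+(1-\epsilon)(I_u-u)\qquad\text{and}\qquad|z|\le|u|/\epsilon.
\]
\end{lemma}

\begin{proof}
The set $\mathcal M$ accumulates only at $0$. The $u$-th term has the negative value $-\eta_3(|u|)$ at the origin. Both this value and the Lipschitz constant of the term tend to zero with $u$. This gives the first assertions.

Let $u'\ne u$ and $M=\max(|u|,|u'|)$. On the quarter of the segment between $u$ and $u'$ next to an endpoint of modulus $M$, we have $\chi_3''(|y|)\ge c\,e_3(M)/M$. Taylor's formula gives
\[
\tau_u(u)-\tau_{u'}(u)\ge c'e_3(M)(u-u')^2/M\ge c'Me_3(M)\delta(M)^2=:\Delta(M).
\]
The affine function $\tau_u-\tau_{u'}$ is nonnegative on $I_u$, so it is at least $\epsilon\Delta(M)$ at $z^1$. On the other hand $|g_u(z)-g_{u'}(z)|\le(\lambda_u+\lambda_{u'})|u|/\epsilon$.

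For small $u$, this last bound is at most $\epsilon\Delta(M)/2$, uniformly in $u'$. If $M$ is below a small fixed number, this follows from the assumption on the Lipschitz constants, because $e_3\delta^2$ is asymptotic to an increasing function. For the finitely many other $u'$ it follows from $u\to0$. Thus at $z$ the $u$-th term exceeds all others by a positive margin independent of $u'$. The terms are uniformly Lipschitz, so it remains the largest near $z$.
\end{proof}

\end{document}
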